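# Non-Stationary Contextual Bandit Learning with Unknown Features: Tight Regret and the Role of Reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural agents for non-stationary contextual bandits learn a fixed feature map together with a drifting last layer. Zhu et al. (2023) bound the regret per timestep by order $\sqrt{d\Delta}$ when the $d$-dimensional last layer is a reversible Markov chain with predictive information $\Delta$ per timestep. They assume that the feature map is known. We determine how much of their guarantee survives when the map is unknown and has entropy $H$. We consider finite stationary chains, $K\ge d$ actions, i.i.d. contexts and bounded rewards, with $\Delta\le K^{-2}$, $H\ge 8\log(4K)$ and horizon $T\ge 2\log(2d)/\Delta$. Under reversible drift, the worst-case optimal regret per timestep is, up to powers of $\log(1/\Delta)$, the smaller of $1$ and

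$$\sqrt{d\Delta+KH/T+K\min\{\Delta,\sqrt{d\Delta H/T}\}}.$$

The known-feature rate is therefore reached only after about $K^2H/(d\Delta)$ timesteps. Without reversibility, reaching it can take time exponential in $H$.

## 1 Introduction

A recommendation engine has two things to learn. It must find features that describe users and items, and it must follow preferences that change over time. The NeuralPES agent of Zhu et al. (2023) divides this work between a base network, which represents a feature map $\phi$, and a last layer, which represents a drifting parameter $\theta_t$. Its idealization, linear predictive sampling (LinPS), maintains a posterior over both.

The regret bound for LinPS, however, assumes that $\phi$ is known. This looks like a mild restriction, because information about $\phi$ never expires. One might expect to pay the stationary price $\sqrt{KHT}$ for learning $\phi$, plus the price $T\sqrt{d\Delta}$ for tracking $\theta_t$.

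We show that no agent achieves this additive guarantee. Drift can erase the effect of $\phi$ on average rewards, so that $\phi$ is visible only in correlations across time. We prove the resulting lower bound and construct an agent that matches it, up to logarithms, for every finite reversible chain with $\Delta\le K^{-2}$. We also show that an irreversible chain can hide these correlations for exponentially long. All results assume i.i.d. contexts and bounded rewards. Our agent uses exact posteriors, and we make no claim of computational efficiency.

Table 1 previews the reversible case. An additive guarantee would reach the last row $K$ times sooner.

| Horizon | Worst-case optimal regret |
|---|---|
| $T\le H/\Delta$ | $\min\{T,\sqrt{KHT}\}$ |
| $H/\Delta\le T\le dH/\Delta$ | $T\sqrt{K\Delta}$ |
| $dH/\Delta\le T\le K^2H/(d\Delta)$ | $T^{3/4}(K^2d\Delta H)^{1/4}$ |
| $T\ge K^2H/(d\Delta)$ | $T\sqrt{d\Delta}$ |

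*Table 1: Rates up to logarithms, under the assumptions of Corollary 1.*

## 2 Related Work

**Non-Stationary Bandit Learning.** Liu et al. (2023) introduced predictive sampling and predictive information, and Zhu et al. (2023) adapted them to linear contextual bandits. Min and Russo (2023) bound regret by the entropy rate of the optimal action. These analyses build on the information ratio of Russo and Van Roy (2016). When $\phi$ is unknown, the general bound on that ratio is of order $K$ rather than $d$, and it does not improve as $\phi$ is learned. The first two terms of our lower bound follow the familiar switching and expert-advice bounds (Auer et al., 2002; Seldin and Lugosi, 2016; Chase et al., 2025). Our contribution to it is the third term.

**Representation Learning in Bandits.** Tirinzoni et al. (2022) study unknown features in stationary bandits. Qin et al. (2022) and Duong et al. (2024, 2026) learn a linear subspace shared by successive tasks with known boundaries. Khosravi and Huo (2026) recover a moving subspace from second moments, using dedicated probes at a cost of order $T^{2/3}$. We allow arbitrary finite classes of maps and hidden Markov drift, with no diversity or eigenvalue condition.

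**Testing a Representation.** The closest technique is that of Foster et al. (2019). Following Dicker (2014) and Kong and Valiant (2018), they detect misspecification with a quadratic statistic whose noise scales as $\sqrt d$. They use a stationary environment and uniform exploration. We adapt this idea to hidden changes and adaptive action distributions. Random exploration at several time scales is borrowed from Chen et al. (2019). Our two lower-bound constructions draw on the Kesten–Stigum (1966) second-moment threshold and on wiretap coding (Wyner, 1975).

## 3 Contextual Bandits with Unknown Features

We write $\lesssim$ for inequality up to a universal constant. Logarithms are natural.

### 3.1 Linear Contextual Bandits

**Definition 1 (Bandit with Unknown Features).** There are $K\ge2$ actions, and $1\le d\le K$. The following three objects are independent and have known laws:

- i.i.d. contexts $C_t$ in a finite set;
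- a feature map $\phi$ in a finite class, with $\phi(c,a)$ in the unit ball of $\mathbb R^d$;
- a stationary Markov chain $\{\theta_t\}_{t\in\mathbb Z}$ on a finite subset of that ball.

At timestep $t=1,2,\dots$, the agent sees $C_t$, selects $A_t$, and observes $R_t\in[-1,1]$. Given $\phi$, the chain, the past and $(C_t,A_t)$, the law of $R_t$ is a known function of $(\phi,\theta_t,C_t,A_t)$, with mean $\phi(C_t,A_t)^\top\theta_t$.

### 3.2 Policy and Performance

A policy maps the history and the current context to a distribution over actions. We use the benchmark of Zhu et al. (2023), which knows $\phi$ and the previous parameter.

**Definition 2 (Regret).**

$$\mathrm{Regret}(T;\pi)=\sum_{t=1}^T\mathbb E\Big[\max_a\phi(C_t,a)^\top\mathbb E[\theta_t\mid\theta_{t-1}]-R_t\Big].$$

A bandit has *budgets* $H,\Delta>0$ at horizon $T$ if

$$\mathbb H(\phi)\le H,\qquad \mathbb I(\theta_2;\theta_1)+(T-1)\,\mathbb I(\theta_3;\theta_2\mid\theta_1)\le T\Delta.$$

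The second quantity is the one in Theorem 1 of Zhu et al. (2023). That theorem bounds the regret of LinPS by order $T\sqrt{d\Delta}$ for known $\phi$ and a reversible chain. Since $\mathbb I(\theta_3;\theta_2\mid\theta_1)\le\mathbb I(\theta_2;\theta_1)$, the budget implies $\mathbb I(\theta_3;\theta_2\mid\theta_1)\le\Delta$. Throughout, let

$$h=H/T,\qquad\Lambda=\log(1/\Delta),\qquad r=\sqrt{d\Delta+Kh+K\min\{\Delta,\sqrt{d\Delta h}\}}.$$

## 4 The Cost of Unknown Features

This section presents a lower bound, an agent that matches it, and an example showing that the agent's guarantee needs reversibility. Proofs are in the appendix.

### 4.1 A Lower Bound

**Example 1 (Hidden Shifts with Abrupt Changes).** Actions are elements of $\mathbb Z_K$. A context $c=(c_1,\dots,c_N)$ is uniform on $\mathbb Z_K^N$. Let $\phi_j(c,a)=e_i$ if $a=c_j+i$ for some $i\in[d]$, and $\phi_j(c,a)=0$ otherwise. The true map is $\phi_{j^*}$, with $j^*$ uniform on $[N]$. The parameter is uniform on $\{\pm\delta e_i:i\in[d]\}$ and is redrawn with probability $q$ at each timestep. Rewards are $\pm1$.

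Here is the intuition. An agent that does not know $j^*$ selects the relevant action once in $K$ timesteps. During one lifetime of the parameter, it collects a signal-to-noise ratio $s=\delta^2/(Kq)$. The sign and coordinate are hidden, so for small $s$ it gains only about $s^2/d$ nats about $j^*$. Equating $qTs^2/d$ with $H$ gives $\delta^2=K\sqrt{dqh}$.

**Theorem 1 (Lower Bound).** *Suppose $\Delta\le K^{-2}$, $T\ge2\log(2d)/\Delta$, and $H=\log N$ for an integer $N\ge(4K)^8$. There is a bandit with a reversible chain and budgets $H,\Delta$ in which every policy satisfies*

$$\mathrm{Regret}(T;\pi)\gtrsim\Lambda^{-1/2}\,T\min\{1,r\}.$$

### 4.2 Burst Sampling

Our agent modifies posterior sampling in two ways.

**Explore in Bursts.** Correlations are easier to detect when observations fall within one lifetime of the parameter. The agent therefore concentrates its exploration of short-lived states in randomly chosen windows.

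**Withhold Observations.** Some observations enter the posterior only when their window ends. Their noise then cannot affect the action distributions within that window.

Let $P$ be the transition matrix, with rows $P_x$, and let $Q=P^2$. Define

$$\mu(x)=\mathbb E[\theta_2\mid\theta_0=x],\qquad\epsilon(x)=\sum_yQ_x(y)\,\|Q_y-Q_x\|_1.$$

Lemma 2 shows that $1/\epsilon(x)$ acts as a lifetime of state $x$, even if $\theta_t$ changes at every timestep.

Four separate copies of the agent serve the four residue classes of timesteps modulo $4$. We describe one copy and call its timesteps *rounds*. Let $J$ be the largest positive integer with $2^J(2J+1)K\le1/\Delta$. If there is none, the agent acts arbitrarily.

- A *group* consists of $K$ repetitions of the following pattern: one *control* round, then two adjacent *level-$j$* rounds for each $j\in[J]$.
- The level-$j$ *windows* partition the rounds into runs of $2^j$ groups. Each has $L_j=2^j(2J+1)K$ rounds. Put $\rho_j=2^{j-J}$.
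- The *level of a state* $x$ is the largest $j\in[J]$ with $14L_j\epsilon(x)\le1$, or $0$ if there is none.

Let $Z_i$ be the state two timesteps before round $i$, and let $\mathbf 1_{i,j}$ indicate that $Z_i$ has level $j$. Put $f_i(c,a)=\phi(c,a)^\top\mu(Z_i)$, and let $a_i^*(c)$ be its first maximizer. Let $\mathcal G_i$ be the data *released* before round $i$. The agent proceeds as follows.

1. At a control round $t$, it computes $p_t(a|c)=\mathbb P(a_t^*(c)=a\mid\mathcal G_t)$ and
$$\pi_{t,j}(a|c)=\frac{\mathbb E[(\rho_j+\mathbf 1_{t,j})\mathbf 1\{a_t^*(c)=a\}\mid\mathcal G_t]}{\rho_j+\mathbb E[\mathbf 1_{t,j}\mid\mathcal G_t]}.$$
It samples its action from $p_t$ and releases the observation immediately.
2. At the start of each level-$j$ window, it draws an *intensity*. Each $\alpha\in\{1,\frac12,\dots,\rho_j\}$ has probability $\rho_j/(2\alpha)$, and otherwise $\alpha=0$.
3. At a level-$j$ round, it picks a uniformly random control round $t$ of the preceding group. It samples from $\pi_{t,j}$ with probability $\alpha$, and from $p_t$ otherwise. In the very first group it selects a fixed action.
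4. At the end of the window, it releases the window's level-$j$ observations and random choices, including $\alpha$.

**Theorem 2 (Burst Sampling Regret Bound).** *Suppose $1/T\le\Delta\le K^{-2}$. In every bandit with a reversible chain and budgets $H,\Delta$, burst sampling satisfies $\mathrm{Regret}(T)\lesssim\Lambda^3\,Tr$.*

The bound does not depend on the number of states or contexts. Since regret is always at most $2T$, the two theorems give the following.

**Corollary 1 (Optimal Regret).** *Under the assumptions of Theorem 1, the supremum of $\inf_\pi\mathrm{Regret}(T;\pi)$ over bandits with a reversible chain and budgets $H,\Delta$ is $T\min\{1,r\}$, up to universal constants and powers of $\Lambda$.*

For example, take $d\le\sqrt K$ and $T\asymp KH/(d\Delta)$. The optimal regret then exceeds $T\sqrt{d\Delta}+\sqrt{KHT}$ by a factor $K^{1/4}$, up to logarithms.

### 4.3 Irreversible Drift

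**Example 2 (Coded Drift).** Use the contexts, prior on $j^*$ and binary rewards of Example 1, with $d=2$ and $\phi_j(c,a)=e_1\mathbf 1\{a=c_j\}$. Time is divided into periods of length $\tau$, with a uniform initial phase.

Fix a field of characteristic two whose size is in $[\tau,2\tau)$. In each period, draw a fresh uniform polynomial of degree less than $D$ and evaluate it at $\tau$ fixed distinct points. The first bits of the values give uniform, $D$-wise independent signs $s_t$. The first coordinate of $\theta_t$ is $\delta s_t$. The second is an injective label in $[0,\frac12]$ of the phase and the polynomial. This makes $\theta_t$ a stationary Markov chain.

**Theorem 3 (Exponentially Slow Learning).** *Suppose $\Delta\le K^{-2}$ and $H=\log N$ for an integer $N\ge(4K)^8$. There is an instance of Example 2, with $\tau\lesssim(H/\Delta)\log(H/\Delta)$, such that the following holds for a universal $c_0>0$. At every horizon $\tau\le T\le c_0e^{H/8}$, the bandit has budgets $H,\Delta$, and every policy satisfies*

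$$\mathrm{Regret}(T;\pi)\gtrsim T\sqrt{K\Delta/\log(H/\Delta)}.$$

This instance also has $\mathbb H(\theta_{1:T})\le T\Delta$. Min and Russo (2023) bound the regret of Thompson sampling by $\sqrt{\Gamma T\,\mathbb H(\theta_{1:T})}$ when $\phi$ is known, and the information ratio is then $\Gamma\lesssim d$. So with known features the instance has regret $\lesssim T\sqrt\Delta$, and its irreversibility does no harm.

## 5 Conclusion and Future Work

Several questions remain. We have not determined whether LinPS itself, sampling $\phi$ and $\theta$ jointly, attains the rate $r$. The range $\Delta>K^{-2}$, dependent contexts, and efficient implementations are also open here.

In the range that we study, Corollary 1 gives the best possible extension of the LinPS bound to unknown features, up to logarithms. Under reversible drift, the known-feature rate is recovered after a time linear in the entropy of the features. Under irreversible drift, that time can be exponential.

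## References

- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Chase, Ito and Mehalel (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint.
- Chen, Lee, Luo and Wei (2019). A new algorithm for non-stationary contextual bandits. *COLT.*
- Dicker (2014). Variance estimation in high-dimensional linear models. *Biometrika.*
- Duong, Wang and Zhang (2024). Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. *NeurIPS.*
- Duong, Wang and Zhang (2026). Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637.
- Foster, Krishnamurthy and Luo (2019). Model selection for contextual bandits. arXiv:1906.00531.
- Kesten and Stigum (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*
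- Khosravi and Huo (2026). Catching a moving subspace: Low-rank bandits beyond stationarity. arXiv:2605.20269.
- Kong and Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS.*
- Liu, Kuang and Van Roy (2023). Non-stationary bandit learning via predictive sampling. arXiv:2205.01970.
- Min and Russo (2023). An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.
- Qin, Menara, Oymak, Ching and Pasqualetti (2022). Non-stationary representation learning in sequential linear bandits. arXiv:2201.04805.
- Russo and Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR.*
- Seldin and Lugosi (2016). A lower bound for multi-armed bandits with expert advice. *EWRL.*
- Tirinzoni, Pirotta and Lazaric (2022). On the complexity of representation learning in contextual linear bandits. arXiv:2212.09429.
- Wyner (1975). The wire-tap channel. *Bell Syst. Tech. J.*
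- Zhu, Liu, Kuang and Van Roy (2023). Non-stationary contextual bandit learning via neural predictive ensemble sampling. arXiv:2310.07786.

## A Technical Proofs

### A.1 Proof of Theorem 1

We first show that one action cannot favor many candidate maps at once.

**Lemma 1.** *Let $y_j:\mathbb Z_K\to[0,\infty)$ and $|y_j|=\sum_iy_j(i)$. For uniform $c\in\mathbb Z_K^N$,*

$$\mathbb E\max_a\sum_jy_j(a-c_j)\le\frac1K\sum_j|y_j|+\Big(\sum_j|y_j|^2\Big)^{1/2}.$$

*Proof.* Each of the $K$ sums has mean $K^{-1}\sum_j|y_j|$ and variance at most $K^{-1}\sum_j|y_j|^2$. The expected largest deviation is at most the square root of the sum of the variances. ∎

Take $q=\Delta/(12\Lambda)\le1/4$ in Example 1. The chain is reversible. It meets the budget because $\mathbb I(\theta_2;\theta_1)\le\log(2d)\le T\Delta/2$ and

$$\mathbb I(\theta_3;\theta_2\mid\theta_1)\le\mathbb H(\theta_2\mid\theta_1)\le q\log(2ed/q)\le\Delta/2,$$

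where we used $d\le\Delta^{-1/2}$. The benchmark earns $(1-q)\delta/2\ge3\delta/8$ per timestep. Every $\delta$ chosen below is at most $1/2$.

**Truncation.** Let $\mathbb P_j$ be the law given $j^*=j$, and let $\mathbb P_0$ be the law when all rewards are fair signs. Let $L_{t,j}$ be their likelihood ratio on the history before timestep $t$. Let $\chi_{t,j}$ indicate that $L_{s,j}\le\sqrt N$ for all $s\le t$. We omit the index $j$ when $j=j^*$.

Suppose the functions $y_{t,j}$ depend only on that history and satisfy $|y_{t,j}|\le1$. Apply Lemma 1 under $\mathbb P_0$ to $\chi_{t,j}L_{t,j}y_{t,j}/N$. Since $\mathbb E_0\sum_j(\chi_{t,j}L_{t,j}/N)^2\le N^{-1/2}\le(4K)^{-4}$, we obtain

$$\mathbb E[\chi_t\,y_t(A_t-C_{t,j^*})]\le\frac{\mathbb E[\chi_t|y_t|]}K+\frac1{16K^2}.\tag{1}$$

Let $m_t$ be the mean of $R_t$ given the history, $C_t$, $A_t$ and $j^*$. The stopped ratio $L^*=\prod_{t\le T}(1+\chi_tR_tm_t)$ satisfies $\mathbb E\log L^*\le\sum_t\mathbb E[\chi_tm_t^2]$. It also satisfies $\mathbb E[1/L^*]=1$, so the negative part of $\log L^*$ has mean at most $1/e$. If $\chi_T=0$, then $\log L^*>H/2$. As $H\ge8\log8$,

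$$\max_{t\le T}\mathbb E[\chi_tm_t^2]\le\frac h{64}\quad\Longrightarrow\quad\mathbb P(\chi_T=0)\le\frac1{32}+\frac2{eH}<0.08.\tag{2}$$

**The third term.** Let $\nu_t$ be the posterior of $\theta_t$ given $j^*$ and the history. Let $x_t=\|\nu_t\|_2^2-1/(2d)$, its squared distance from the uniform law. Write $\nu^\pm(i)=\nu_t(\pm\delta e_i)$, extended by zero outside $[d]$.

Put $i=A_t-C_{t,j^*}$. By Bayes' rule, observing $R_t$ increases $\|\nu_t\|_2^2$ in expectation by

$$\sum_\theta\frac{\nu_t(\theta)^2(\phi(C_t,A_t)^\top\theta-m_t)^2}{1-m_t^2}\le6\delta^2\big(\nu^+(i)^2+\nu^-(i)^2\big).$$

Here we used $m_t^2=\delta^2(\nu^+(i)-\nu^-(i))^2\le\delta^2(\nu^+(i)^2+\nu^-(i)^2)$. The next transition multiplies the squared distance from uniform by $(1-q)^2$.

Let $X_t=\mathbb E[\chi_tx_t]$ and suppose $\delta^2\le Kq/12$. By (1),

$$X_{t+1}\le(1-q)^2\Big[X_t+\frac{6\delta^2}K\Big(X_t+\frac1d\Big)\Big]\le(1-q)X_t+\frac{6\delta^2}{Kd}.$$

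Since $X_1=0$, we have $X_t\le6\delta^2/(Kdq)$. The sum $\sum_i(\nu^+(i)-\nu^-(i))^2$ is at most $\min\{1,2x_t\}$, so a second use of (1) gives

$$\mathbb E[\chi_tm_t^2]\le\frac{\delta^2}{K^2}\Big(\frac{12\delta^2}{dq}+\frac1{16}\Big).\tag{3}$$

Suppose $dq\le K^2h$, and take $\delta^2=10^{-3}K\min\{q,\sqrt{dqh}\}$. Then (3) is at most both $h/64$ and $(0.15\delta)^2$. By (2), $\mathbb E R_t\le0.23\delta$, so the regret is at least $T\delta/8$. If instead $dq>K^2h$, then $K\sqrt{dqh}<dq$, and the first term dominates the third.

**The second term.** Replace the chain by the constant $\theta_t=\delta e_1$, with $\delta^2=10^{-3}\min\{1,Kh\}$. Now $m_t=\delta\mathbf 1\{A_t=C_{t,j^*}+1\}$, so (1) verifies the hypothesis of (2). Hence $\mathbb E R_t\le\delta(0.08+\frac12+\frac1{64})$. The benchmark earns $\delta$, so the regret is at least $0.4\,T\delta$.

**The first term.** Use Example 1 with $\delta^2=10^{-3}dq$. Reveal $j^*$, the redraw times and all expired parameter values. At timestep $t$, let $u$ be the number of rewards observed under the current parameter, so that $\mathbb Eu\le1/q$.

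Condition on $u$ and on everything that precedes these rewards. Let $u_i$ be the expected number of them that use feature $e_i$ when they are fair signs. The divergence from that law to the law under $\pm\delta e_i$ is at most $\delta^2u_i$. By Pinsker's inequality, the expected reward at $t$ is at most

$$\frac\delta d\sum_i\sqrt{\delta^2u_i/2}\le\delta\sqrt{\delta^2u/(2d)}.$$

Its mean is below $0.03\delta$, so the regret is at least $T\delta/4$.

The worst of these three instances proves the theorem. ∎

### A.2 Proof of Theorem 2

Note that $K\Delta\le\sqrt\Delta\le r$. If $J$ does not exist, then $r>1/6$ and the claim is trivial. Otherwise $J\lesssim\Lambda$ and $1/4\le L_J\Delta\le1$, so $\rho_j\asymp L_j\Delta$. We analyze one copy of the agent and extend its horizon to $n\lesssim T$ rounds, where $n$ is a multiple of $L_J$.

We write $\mathbf d^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$, which is at most the KL divergence. For an action rule $p$, let $\|f\|_p^2=\mathbb E_c\sum_ap(a|c)f(c,a)^2$. By construction,

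$$\rho_j\pi_{t,j}\le2p_t.\tag{4}$$

#### Structure of the chain

Round $i$ lies midway between the states $Z_i$ and $Z_{i+1}$. Given the whole sequence $Z$, the parameters at different rounds are independent. Denote their conditional means by $\vartheta_i=\beta(Z_i,Z_{i+1})$, with $\beta=0$ on impossible pairs. The next lemma is our only use of reversibility.

**Lemma 2.** *We have $\mathbb E\,\epsilon(\theta_1)\le12\Delta$. For every round $t$ and every $\ell\ge1$,*

$$\mathbb E\Big[\min\Big\{1,\sum_{i=t}^{t+\ell-1}\|\vartheta_i-\mu(Z_t)\|\Big\}\ \Big|\ Z_t\Big]\le7\ell\,\epsilon(Z_t).$$

*Proof.* We have $\mathbb E\,\mathrm{KL}(P_{\theta_2}\|P^2_{\theta_1})\le\Delta$. By Pinsker's inequality and reversibility, both $P_{\theta_3}$ and $P_{\theta_1}$ have mean squared $\ell_1$ distance at most $2\Delta$ from $P^2_{\theta_2}$. Thus $\mathbb E\|P_{\theta_3}-P_{\theta_1}\|_1^2\le8\Delta$. Next,

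$$P^2_{\theta_2}-P^3_{\theta_1}=\sum_y\big(P_{\theta_2}(y)-P^2_{\theta_1}(y)\big)(P_y-P_{\theta_1}).$$

Using $|a-b|\le|\sqrt a-\sqrt b|\sqrt{2(a+b)}$ and Cauchy–Schwarz,

$$\mathbb E\|P^2_{\theta_2}-P^3_{\theta_1}\|_1\le\sqrt\Delta\,\sqrt{4\,\mathbb E\|P_{\theta_3}-P_{\theta_1}\|_1^2}\le6\Delta.$$

By reversibility, the same bound holds with $\theta_0$ in place of $\theta_2$. The triangle inequality proves the first claim.

For the second, fix $Z_t=x$ and write $\epsilon=\epsilon(x)$. Replace the transitions of the $Q$-chain by independent draws from $Q_x$, one at a time from the start. Each replacement changes the joint law by at most $\epsilon$ in $\ell_1$. Replacing $2\ell$ transitions therefore changes the expectation in the lemma by at most $\ell\epsilon$. It remains to show that each summand then has mean at most $6\epsilon$.

Let $z$ equal $x$ or have law $Q_x$. Generate $(y,z')$ either by two $Q$-steps from $z$ or by two independent draws from $Q_x$. The two laws of $(z,y,z')$ are within $2\epsilon$ in $\ell_1$. Let $u(z,z')$ be a unit vector along $\beta(z,z')-\mu(x)$. The variable $u^\top(y-\mu(x))$ is bounded by $2$. Its mean is $\mathbb E\|\beta-\mu(x)\|$ under the first law and zero under the second. So $\mathbb E\|\beta-\mu(x)\|$ is at most $4\epsilon$ under the first law, and hence at most $6\epsilon$ under the second. ∎

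Markov's inequality, the bound $\|\mu(y)-\mu(x)\|\le\|Q_y-Q_x\|_1$, and the case $\ell=2$ give, respectively,

$$\mathbb E\mathbf 1_{i,j}\lesssim\rho_j\ \ (0\le j\le J),\qquad\mathbb E\|\mu(Z_{i+1})-\mu(Z_i)\|\lesssim\Delta,\qquad\mathbb E\|\vartheta_{i+1}-\vartheta_i\|^2\lesssim\Delta.\tag{5}$$

#### Estimation error

For a control round $t$, put $\bar f_t=\mathbb E[f_t\mid\mathcal G_t]$ and $e_t=f_t-\bar f_t$.

**Lemma 3.** *Summing over control rounds, $W:=\sum_t\mathbb E\|e_t\|_{p_t}^2\lesssim H+T\Delta$.*

*Proof.* Let $O_t$ be the context, action and reward of round $t$. Pinsker's inequality gives

$$\mathbb E\|e_t\|_{p_t}^2\le2\,\mathbb I(\phi;O_t\mid\mathcal G_t)+2\,\mathbb I(Z_t;O_t\mid\mathcal G_t,\phi).$$

The first terms sum to at most $2H$.

Let $F(k)=\mathbb I(\theta_0;\theta_k)$. By data processing, $F(k)-F(k+1)=\mathbb I(\theta_1;\theta_{k+1}\mid\theta_0)\le\Delta$ for $k\ge1$. Put $\Phi_t=\mathbb I(Z_t;\mathcal G_t\mid\phi)\le F(2)\le T\Delta$. Let $t'$ be the next control round, and write $Z_t=\theta_u$ and $Z_{t'}=\theta_{u+g}$. Then

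$$\begin{aligned}\mathbb I(Z_t;O_t\mid\mathcal G_t,\phi)-(\Phi_{t'}-\Phi_t)&\le\mathbb I(Z_t;\mathcal G_t,O_t\mid Z_{t'},\phi)\\&\le\mathbb I(\theta_u;\theta_{u-2},\theta_{u+2}\mid\theta_{u+g})\\&=F(2)-F(g)+F(2)-F(4)\le g\Delta.\end{aligned}$$

The gaps $g$ sum to $4n$, and the terms $\Phi_t$ telescope. ∎

#### Distance from a posterior sample of the features

Fix a level $j$ and one of its windows, and abbreviate $\rho=\rho_j$ and $L=L_j$. Let $\mathcal F$ be the data released before the window. Let $X$ be the data released during it, including at its end, and put $I=\mathbb I(\phi;X\mid\mathcal F)$. These quantities sum to at most $H$ over the level-$j$ windows.

For the analysis, draw $\psi$ from the posterior of $\phi$ given $\mathcal F$, independently of everything else. For a control round $t$ and a context $c$, let $\Pi$ be the orthogonal projection in $L^2(\pi_{t,j}(\cdot|c))$ onto the span of $\bar f_t(c,\cdot)$ and the $d$ coordinates of $\psi(c,\cdot)$. Applying $\Pi$ coordinatewise, define

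$$\tilde\phi_t=\phi-\Pi\phi,\qquad M_t=\mathbb E_c\sum_a\pi_{t,j}(a|c)\,\tilde\phi_t(c,a)\tilde\phi_t(c,a)^\top,\qquad y_t=\mu(Z_t)^\top M_t\,\mu(Z_t).$$

Then $\operatorname{tr}M_t\le1$ and $y_t=\|e_t-\Pi e_t\|^2_{\pi_{t,j}}$. Call a control round *early* if it is not in the window's last group.

**Lemma 4.** *There is $b\lesssim d\Lambda$ such that, for every $\gamma\ge b$,*

$$\rho\sum_{t\text{ early}}\mathbb E[\mathbf 1_{t,j}\,y_t]\lesssim\gamma I+\rho\Big(\frac{d\Lambda}\gamma+\frac1K\Big).$$

*Proof.* **Step 1: Reduction to one parameter.** Call an early round $t$ *stable* if $\sum_{i\ge t}\|\vartheta_i-\mu(Z_t)\|\le1$, where the sum runs to the window's end. Given $Z_t$, stability is independent of $M_t$. By Lemma 2, it has probability at least $1/2$ when $Z_t$ has level $j$.

Fix a $1/L$-net of the unit ball with at most $(3L)^d$ points. Let $s$ be the first stable round, and let $v$ be the net point nearest to $\mu(Z_s)$. Both are functions of $Z$, and

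$$\sum_{i\ge s}\|\vartheta_i-v\|\le2.\tag{6}$$

Let $Y=\sum_{t\ge s,\ t\text{ early}}v^\top M_tv$, with $Y=0$ if no round is stable. A stable round $t$ with $\ell$ rounds remaining has $\|\mu(Z_t)-v\|\le3/\ell$, and $\ell>K$. Therefore

$$\sum_{t\text{ early}}\mathbb E[\mathbf 1_{t,j}\,y_t]\le2\,\mathbb E\sum_{t\text{ stable}}y_t\le4\,\mathbb EY+36/K.\tag{7}$$

The variable $Y$ is independent of the window's intensity, because the level-$j$ data are withheld.

Let $\mathbb P^\alpha_\varphi$ be the law of $X$ given $\mathcal F$, $\phi=\varphi$ and intensity $\alpha$. Let $I_\alpha$ be the value of $I$ conditional on that intensity. The intensity is part of $X$ and is independent of $(\phi,\mathcal F)$. This gives the first bound below, and the triangle inequality through the posterior mixture gives the second:

$$\sum_{\alpha>0}\frac\rho{2\alpha}I_\alpha\le I,\qquad\mathbb E\,\mathbf d^2(\mathbb P^\alpha_\phi,\mathbb P^\alpha_\psi)\le4I_\alpha.\tag{8}$$

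In the tests below, we first fix the values of $(\mathcal F,\phi,\psi)$ and then average over them.

**Step 2: Large values of $Y$.** Put $\eta=\Delta^4$. We apply one test in two cases.

- **(a)** Use the level-$j$ rounds at intensity $\alpha$, with reference law $\mathbb P^\alpha_\psi$. The past at round $i$ consists of $\mathcal G_i$ and the window's earlier level-$j$ data.
- **(b)** Use the control rounds, with the law of $X$ given $\mathcal F$ alone as the reference. The past at round $i$ is $\mathcal G_i$.

Let $f'_i$ be the reference law's mean reward function given the past. For each possible pair $(s,v)$, set

$$u_i=\phi(C_i,A_i)^\top v-f'_i(C_i,A_i),\qquad\mathcal E_{s,v}=\exp\sum_{i\ge s}\Big[u_i\big(R_i-f'_i(C_i,A_i)\big)-\frac{u_i^2}2\Big].$$

Let $\mathcal E$ be the average over the at most $L(3L)^d$ pairs. By Hoeffding's lemma, its mean under the reference law is at most one.

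Now work under the true law given $Z$, with the actual pair $(s,v)$. Let $D=\sum_{i\ge s}\mathbb E[u_i^2\mid\text{past}]$. Since $|u_i|\le2$, Hoeffding's lemma bounds the conditional mean of the $i$th factor of $\mathcal E_{s,v}^{-1/2}$ by

$$e^{\|\vartheta_i-v\|}\,\mathbb E[e^{-u_i^2/8}\mid\text{past}]\le\exp\big(\|\vartheta_i-v\|-\mathbb E[u_i^2\mid\text{past}]/16\big).$$

By (6), $\mathbb E[\mathcal E_{s,v}^{-1/2}e^{D/16}]\le e^2$. Set $D=0$ if no round is stable. Markov's inequality gives a number $b$ with $32\le b\lesssim d\Lambda$ such that, with probability at least $1-\eta$,

$$D\le8\log_+(\eta\mathcal E)+b/2.$$

In case (a), $f'_i$ lies in the span of $\psi$, so $D\ge\alpha Y$. The event $\eta\mathcal E>1$ has reference probability at most $\eta$. Every event $E$ satisfies $\mathbb P(E)\le2\mathbb P'(E)+2\mathbf d^2(\mathbb P,\mathbb P')$. Hence (8) gives

$$\mathbb P(\alpha Y>b)\lesssim I_\alpha+\eta.\tag{9}$$

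In case (b), $f'_t=\bar f_t$, so (4) gives $D\ge\rho Y/2$. The Donsker–Varadhan inequality gives $\mathbb E\log(1+\eta\mathcal E)\le I+\eta$. Since $Y\le L\le1/\Delta$,

$$\mathbb E(\rho Y-b)_+\lesssim I+\Delta^3.\tag{10}$$

**Step 3: A positive semidefinite kernel.** For each group $k$ of the window except the last, let $\bar M_k$ be the sum of its $K$ matrices $M_t$. Let $V_k=K^{-1}\mathrm{Id}+\sum_{k'\ge k}\bar M_{k'}$. Define block matrices by

$$\mathbf A_{kk'}=\bar M_k^{1/2}V_k^{-1}\bar M_{k'}^{1/2}\,\mathbf 1\{k'\ge k\},\qquad\mathbf B=\mathbf A+\mathbf A^\top.$$

We claim that

$$\mathbf A^\top\mathbf A\preceq\mathbf B\preceq4\,\mathrm{Id},\qquad\|\mathbf B\|_F^2\le\sigma^2:=4d\log(1+KL)\lesssim d\Lambda.\tag{11}$$

The first part is a matrix form of Hardy's inequality, proved by the be-the-leader argument. Given a block vector $z$, let $w_k=\sum_{k'\ge k}\bar M_{k'}^{1/2}z_{k'}$ and $u_k=V_k^{-1}w_k$. Then

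$$w_{k+1}^\top u_{k+1}\ge2w_{k+1}^\top u_k-u_k^\top V_{k+1}u_k=w_k^\top u_k-2z_k^\top\bar M_k^{1/2}u_k+u_k^\top\bar M_ku_k.$$

Summing over $k$ gives $\|\mathbf Az\|^2\le2z^\top\mathbf Az$, which also implies $\|\mathbf A\|\le2$. The second part follows from

$$\|\mathbf A\|_F^2\le\sum_k\operatorname{tr}(V_k^{-1}\bar M_k)\le\sum_k\log\frac{\det V_k}{\det V_{k+1}}.$$

**Step 4: Small values of $Y$.** Condition on intensity $1$. Using a fair coin for each adjacent pair, split the level-$j$ rounds of group $k+1$ into two halves of size $K$. Let $t(i)$ be the control round picked at round $i$. For $l=1,2$, define

$$\xi^{(l)}_k=\bar M_k^{-1/2}\sum_{i\in\text{half }l}\tilde\phi_{t(i)}(C_i,A_i)R_i,\qquad U=\xi^{(1)\top}\mathbf B\,\xi^{(2)},$$

where the inverse is a pseudoinverse.

Condition on $Z$, the coins, and all of $X$ except the level-$j$ data. Because those data are withheld, the summands are independent. Under either law, each $\xi^{(l)}$ has covariance at most $\mathrm{Id}$.

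Under $\mathbb P^1_\psi$, both vectors have mean zero, since $\tilde\phi_t$ is orthogonal to $\psi$. Thus $\bar U=\min\{U,\gamma\}$ has nonpositive mean and second moment at most $\sigma^2$. Integrate $\bar U$ against the density identity $p-p'=(\sqrt p-\sqrt{p'})^2+2\sqrt{p'}(\sqrt p-\sqrt{p'})$. This bounds its true mean by $\gamma\mathbf d^2+2\sigma\mathbf d$. By (8),

$$\mathbb E\bar U\le8\gamma I_1+\sigma^2/\gamma.\tag{12}$$

Under the true law, $\xi^{(l)}_k$ has conditional mean $\bar M_k^{1/2}$ times the average of $\vartheta_i$ over half $l$. Write the two mean vectors as $z+z'$ and $z-z'$. Put $S=z^\top\mathbf Bz$ and $S'=z'^\top\mathbf Bz'$. By (11), $U=S-S'+\zeta$, where $\zeta$ is centered with variance at most $\sigma^2+8(S+S')$.

Using $(x-a)_+\le x^2/(4a)$ for $a>0$, we have

$$\min\{S+\zeta,\gamma\}\ge\begin{cases}S+\zeta-\zeta^2/(2\gamma),&S\le\gamma/2,\\ \gamma/4-\zeta^2/(2S),&S>\gamma/2.\end{cases}$$

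Since $\gamma\ge32$, it follows that

$$\mathbb E\bar U\ge\tfrac18\,\mathbb E\min\{S,\gamma\}-\sigma^2/\gamma-2\,\mathbb ES'.\tag{13}$$

Averaging over the coins, and using $\|\bar M_k\|\le K$ and (5),

$$\mathbb ES'\le4\,\mathbb E\|z'\|^2\le\frac1K\sum_{\text{pairs }(i,i+1)}\mathbb E\|\vartheta_{i+1}-\vartheta_i\|^2\lesssim\frac{L\Delta}K\le\frac1K.$$

It remains to compare $S$ with $Y$. For each group $k$ from the one containing $s$ onward, write $z_k=\bar M_k^{1/2}v+z''_k$. Set $z''_k=0$ for earlier groups. By (6), $\|z''\|\le K^{-1/2}$. For the groups from that of $s$ onward,

$$(\mathbf Az)_k=\bar M_k^{1/2}v-K^{-1}\bar M_k^{1/2}V_k^{-1}v+(\mathbf Az'')_k.$$

The middle terms have total squared norm at most $1/K$, because $V_k^{-1}\bar M_kV_k^{-1}\preceq V_{k+1}^{-1}-V_k^{-1}$. By (11), $\sqrt Y\le\sqrt S+3/\sqrt K$. Combining this with (12) and (13) gives

$$\mathbb E\min\{Y,\gamma\}\lesssim\gamma I_1+\sigma^2/\gamma+1/K.\tag{14}$$

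**Step 5: Combining the tests.** Integrating the tail of $Y$ over dyadic intervals,

$$\rho\,\mathbb EY\le\rho\,\mathbb E\min\{Y,b\}+\sum_{\alpha>0}\frac{\rho b}\alpha\,\mathbb P(\alpha Y>b)+\mathbb E(\rho Y-b)_+.$$

Apply (14), (9) and (10) to the three terms, and then use (8). The remainder $b\eta+\Delta^3$ is $\lesssim\rho/K$, since $b\lesssim1/\Delta$ and $\rho\ge\Delta$. Together with (7), this proves the lemma. ∎

#### From estimation to regret

Let $W_j=\rho_j\sum_t\mathbb E[\mathbf 1_{t,j}y_t]$, summed over the early rounds of all level-$j$ windows. There are $n/L_j$ such windows, and $\rho_jn/L_j\lesssim T\Delta$. Lemma 4 with $\gamma=b+\sqrt{d\Lambda T\Delta/H}$ gives

$$W_j\lesssim\sqrt{d\Lambda T\Delta H}+d\Lambda H+T\Delta/K.$$

By (4) and Lemma 3, we also have $W_j\le2W\lesssim H+T\Delta$. Use the first bound if $dH\le T\Delta$ and the second otherwise. In both cases,

$$dW+KW_j\lesssim\Lambda Tr^2.\tag{15}$$

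Define $\Gamma_i(p)=\mathbb E_c\sum_ap(a|c)\,[f_i(c,a_i^*(c))-f_i(c,a)]\ge0$. At a control round, write $a^*=a_t^*(C_t)$. Probability matching gives

$$\mathbb E\,\Gamma_t(p_t)=\sum_{j=0}^J\mathbb E[\mathbf 1_{t,j}\,e_t(C_t,a^*)].$$

By (5), level $0$ contributes $\lesssim TK\Delta$ in total. So does each level $j\ge1$ over the last groups of its windows.

For an early round, work in $L^2(\pi_{t,j}(\cdot|C_t))$ and let $u_a=\mathbf 1\{\cdot=a\}/\pi_{t,j}(a|C_t)$. Then

$$e_t(C_t,a)=\langle\Pi u_a,e_t\rangle+\langle u_a,e_t-\Pi e_t\rangle.$$

The $\pi_{t,j}$-averages of $\|\Pi u_a\|^2$ and $\|u_a\|^2$ are at most $d+1$ and $K$. Given $(\mathcal G_t,\psi,C_t)$, the probability that $Z_t$ has level $j$ and $a^*=a$ is at most $(\rho_j+\mathbb E[\mathbf 1_{t,j}\mid\mathcal G_t])\,\pi_{t,j}(a|C_t)$. By Cauchy–Schwarz, (4) and (5),

$$\mathbb E[\mathbf 1_{t,j}\,e_t(C_t,a^*)]\lesssim\sqrt{d\,\mathbb E\|e_t\|_{p_t}^2}+\sqrt{K\rho_j\,\mathbb E[\mathbf 1_{t,j}y_t]}.$$

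There are $\lesssim T/J$ control rounds, so (15) yields

$$\sum_t\mathbb E\,\Gamma_t(p_t)\lesssim JTK\Delta+J\sqrt{(T/J)\,\Lambda Tr^2}\lesssim\Lambda Tr.$$

Next consider a level-$j$ round $i$ that picks control round $t$. By (5), replacing $\Gamma_i$ by $\Gamma_t$ costs $\lesssim JK\Delta$ in expectation. The intensity is independent of $(f_t,\mathcal G_t)$ and has mean at most $J\rho_j/2$. By (4), the remaining cost is at most $(1+J)\,\mathbb E\,\Gamma_t(p_t)$.

Each control round is picked at most $2J$ times in expectation, and the first group costs $\lesssim JK\le JTK\Delta$. The total regret against $\max_af_i$ is therefore $\lesssim\Lambda^3Tr$.

Finally, Pinsker's inequality gives $\mathbb E\|\mathbb E[\theta_2\mid\theta_1]-\mu(\theta_0)\|\le\sqrt{2\Delta}$. Passing to the benchmark of Definition 2 thus costs at most $T\sqrt{2\Delta}$. Summing over the four copies completes the proof. ∎

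### A.3 Proof of Theorem 3

Take $D=\lfloor H/4\rfloor$, so that $\sqrt N\ge KDe^D$. Let $\tau$ be the least integer at least $2$ with $3D\log(2\tau)/\tau\le\Delta$, and put $\delta^2=KD/(6\tau)\le1/6$. Then $\tau\lesssim(H/\Delta)\log(H/\Delta)$ and $\delta^2\gtrsim K\Delta/\log(H/\Delta)$.

For $T\ge\tau$, the predictive information is at most

$$\mathbb H(\theta_{1:T})\le(D+1)\log(2\tau)+TD\log(2\tau)/\tau\le T\Delta.$$

The benchmark knows $s_t$ except at the start of a period, so it earns at least $\delta/4$ per timestep.

Reveal the phase to the agent, and let $\mathbb P_0$ be as in Section A.1. For a set $S$ of timesteps, define

$$L_{t,j}(S)=\mathbb E_s\Big[\prod_{u<t}\big(1+\delta R_us_u\mathbf 1\{A_u=C_{u,j}\}\big)\prod_{u\in S}s_u\Big],$$

where only the signs are averaged. Then $L_{t,j}(\emptyset)$ is the likelihood ratio, and $|L_{t,j}(S)|\le L_{t,j}(\emptyset)$. For $t\notin S$,

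$$L_{t+1,j}(S)=L_{t,j}(S)+\delta R_t\mathbf 1\{A_t=C_{t,j}\}\,L_{t,j}(S\cup\{t\}).\tag{16}$$

Let $\chi_{t,j}$ now indicate that $L_{u,j}(\emptyset)\le2$ for all $u\le t$. Put $a_t(S)=N^{-1}\sum_j\mathbb E_0[\chi_{t,j}L_{t,j}(S)^2]$. Under $\mathbb P_0$ the reward is a fair sign, so (16) and Lemma 1 give

$$a_{t+1}(S)\le a_t(S)+\delta^2\big(a_t(S\cup\{t\})/K+4/\sqrt N\big).$$

Let $b_t$ be the maximum of $e^{D-|S|}a_t(S)$ over nonempty sets $S$ of timesteps from $t$ to the end of its period. At $t=1$ and at the start of each period, $D$-wise independence gives $a_t(S)=0$ for $|S|\le D$. Hence $b_t\le4$ at those times. Within a period,

$$b_{t+1}\le(1+e\delta^2/K)\,b_t+4\delta^2e^D/\sqrt N.$$

Since $\tau\delta^2=KD/6$, we get $b_t\le5e^{D/2}$. Thus $a_t(\{t\})\le a:=14e^{-D/2}$ for all $t$.

Let $L_j^*$ be the likelihood ratio stopped at time $T$ or when it first exceeds $2$. By (16), $N^{-1}\sum_j\mathbb E_0(L_j^*-1)^2\le Ta$. As $x\le2(x-1)^2$ for $x\ge2$, we have $\mathbb P(\chi_{T,j^*}=0)\le2Ta$. Consequently,

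$$\mathbb ER_t\le\frac\delta N\sum_j\mathbb E_0|L_{t,j}(\{t\})|\le\delta\big(\sqrt a+2Ta\big).$$

For $T\le c_0e^{H/8}$ with $c_0$ small enough, this is at most $\delta/8$. The regret is then at least $T\delta/8$. ∎
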